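# Typical Hamiltonian Decompositions for Step-graphons: A Quarter-Power Law

Claude

*Autonomous unpublished manuscript*

**Abstract.** Belabbas and Chen gave geometric conditions under which a graph sampled from a step-graphon has a Hamiltonian decomposition. We describe a decomposition chosen uniformly at random, assuming that the skeleton graph is connected and has an odd cycle, and that the concentration vector lies in the edge polytope, possibly on its boundary. Each skeleton edge is used on the order of $n$, $n^{1/2}$ or $n^{1/4}$ times, or a number of times that is bounded in probability. A linear program decides which. The number of cycles is asymptotically normal around $\gamma\log n$, where $\gamma$ may depend on the sample. The possible values of $\gamma$ are exactly the multiples of $1/4$ that are at least $1$, except $5/4$ and $7/4$. We also determine when the long cycles follow the Poisson–Dirichlet law, and we find the proportion of Hamilton cycles up to a constant factor.

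## 1 Introduction and Main Result

A graphon has the $H$-property [1] if large graphs sampled from it have a Hamiltonian decomposition with probability tending to one. For step-graphons, Belabbas and Chen [2] proved a geometric sufficient condition. They first chose how often each edge of the skeleton graph should be used, which they recorded in an $A$-matrix, and then built one decomposition with that matrix, made almost entirely of 2-cycles. Later work treats the boundary case [3], convergence rates [4], directed step-graphons [5], and Hamilton cycles for general graphons [6].

These results concern existence. Here we ask which $A$-matrix and which cycles a *typical* decomposition has. In the interior of the edge polytope, the number of cycles and the long cycles behave as in a uniform permutation. On the boundary they can behave very differently.

**Setting:** Let $W$ be a step-graphon. Thus $[0,1]$ is partitioned into $q$ intervals of lengths $x_1^*,\dots,x_q^*>0$, and $W$ equals $p_{ij}=p_{ji}\in[0,1]$ on the product of the $i$th and $j$th intervals. To sample $G_n\sim W$, place each of $n$ nodes independently in the block $V_i$ with probability $x_i^*$. Then join distinct nodes $v\in V_i$ and $w\in V_j$ independently with probability $p_{ij}$. Set
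$$n_i:=|V_i|,\qquad x(G_n):=\tfrac1n(n_1,\dots,n_q),\qquad \omega_n:=\sqrt n\,\big(x(G_n)-x^*\big).$$

A *Hamiltonian decomposition* is a cover of the node set $V$ by disjoint directed cycles, where each edge of $G_n$ is available in both directions. Equivalently, it is a permutation $H$ of $V$ such that every $v$ is adjacent to $H(v)$. For any permutation $H$, we define:

- $N(H)=[n_{ij}(H)]$, where $n_{ij}(H):=|H(V_i)\cap V_j|$, so that $N(H)/n$ is the $A$-matrix of [2];
- $K(H)$, the number of cycles;
- $L(H)\in\ell^1$, the decreasing sequence of cycle lengths divided by $n$.

For a uniform permutation, $L$ converges in distribution to the Poisson–Dirichlet law $\mathrm{PD}(1)$ [7].

**Key objects:** The *skeleton graph* $S$ has nodes $1,\dots,q$ and edge set $F=\{(i,j)\mid p_{ij}>0\}$. A self-loop counts as an odd cycle. For $f=(i,j)\in F$, let $z_f:=\frac12(e_i+e_j)\in\mathbb R^q$. The *edge polytope* is $\mathcal X(S):=\operatorname{conv}\{z_f\mid f\in F\}$. Throughout the paper, we assume:

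*Condition A:* $S$ is connected and has an odd cycle.

*Condition B′:* $x^*\in\mathcal X(S)$.

For connected $S$, the probability that a decomposition exists tends to zero if either condition fails [1].

Let $F^*$ be the set of $f\in F$ such that $z_f$ lies on the smallest face of $\mathcal X(S)$ containing $x^*$.

**Definition 1 (Exponent polyhedron).** Let
$$\mathcal P:=\{s\in\mathbb R^q\mid s_i+s_j=1\text{ on }F^*,\quad s_i+s_j\le\tfrac12\text{ on }F\setminus F^*\}.$$
Given a vertex $s$ of $\mathcal P$, the *exponent* of $(i,j)\in F$ is $\kappa_{ij}:=s_i+s_j$. Let $S_\theta$ be the spanning subgraph of $S$ formed by the edges of exponent at least $\theta$, and let $c_\theta$ be its number of components. The *chamber* of $s$ is
$$\Omega_s:=\Big\{\sum_{f\in S_{1/2}}t_fz_f\ \Big|\ t_f\in\mathbb R\text{ for }f\in F^*,\ \ t_f>0\text{ otherwise}\Big\}.$$

**Definition 2 (Clusters, $\gamma$ and $\tau$).** The components of $S_{1/4}$ are the *clusters*. Set
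$$\gamma:=\int_0^1c_\theta\,d\theta .$$
Contract each cluster to a point, and give each edge between distinct clusters the cost $-\kappa_{ij}$. Let $\tau$ be the least cost of a closed walk that visits all clusters, with $\tau=0$ if there is only one.

**Proposition 1.** *Under Conditions A and B′, the following hold:*

1. *$\mathcal P$ has a vertex. The chambers are open and pairwise disjoint, and the union of their closures is the cone $\Omega:=\{\sum_{f\in F}t_fz_f\mid t_f\ge0\text{ for }f\notin F^*\}$. If $\omega\in\Omega_s$, then $s$ is the unique maximizer of $s'\mapsto\omega^\top s'$ on $\mathcal P$.*
2. *For each vertex, every component of $S_{1/2}$ has an odd cycle, and every exponent belongs to $\{1,\frac12,\frac14,0,-\frac14,-\frac12,\dots\}$. In particular, $\tau\ge0$ and*
$$\gamma=\tfrac12c_1+\tfrac14c_{1/2}+\tfrac14c_{1/4}.$$
3. *As $W$ and $s$ vary, $\gamma$ takes exactly the values $k/4$ with integer $k\ge4$, $k\ne5,7$.*

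The proof is in Appendix A.

Two more notions are needed. Given $\omega\in\Omega_s$, define the following functions on $\mathbb R^q$, with sums over ordered pairs:
$$\Psi_1(y):=\tfrac12\sum_{\kappa_{ij}=1}p_{ij}e^{y_i+y_j}-y^\top x^*,\qquad \Psi_2(y):=\tfrac12\sum_{\kappa_{ij}=1/2}p_{ij}e^{y_i+y_j}-y^\top\omega .$$
Lemma 1 below shows that a unique point $y^*$ minimizes $\Psi_2$ among the minimizers of $\Psi_1$. We set $\ell_{ij}:=p_{ij}e^{y_i^*+y_j^*}$.

An ordered pair $(i,j)$ with $p_{ij}>0$ is *heavy* if $\kappa_{ij}>0$, and *light* otherwise. An array $m$ of nonnegative integers indexed by the light pairs is *balanced* if, for every cluster $\Gamma$,
$$\sum_{i\in\Gamma,\,j\notin\Gamma}m_{ij}=\sum_{i\notin\Gamma,\,j\in\Gamma}m_{ij}.$$

**Main result:** We abbreviate "with probability tending to one" to *a.a.s.*

**Main Theorem.** *Let $W$ satisfy Conditions A and B′, and let $s$ be a vertex of $\mathcal P$. Condition $G_n\sim W$ on block sizes such that $\omega_n\to\omega\in\Omega_s$. Then $G_n$ a.a.s. has a Hamiltonian decomposition. If $H_n$ is chosen uniformly among these, the following hold:*

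1. *For every heavy pair, $n_{ij}(H_n)/n^{\kappa_{ij}}\to\ell_{ij}>0$ in probability. If $\kappa_{ij}<0$, then $n_{ij}(H_n)=0$ a.a.s. The entries with $\kappa_{ij}=0$ converge jointly in distribution to independent $\mathrm{Poisson}(\ell_{ij})$ variables conditioned on being balanced.*
2. *$\big(K(H_n)-\gamma\log n\big)/\sqrt{\gamma\log n}$ converges in distribution to a standard normal variable.*
3. *$L(H_n)$ converges in distribution to the law described in Subsection 2.3. This law is $\mathrm{PD}(1)$ if and only if $S_{1/4}$ is connected.*
4. *The proportion of Hamiltonian decompositions that consist of a single cycle is a.a.s. between $cn^{-\gamma-\tau}$ and $Cn^{-\gamma-\tau}$, where $c,C>0$ depend on $W$ and $\omega$.*

*The limits in items 1–3 also hold, in probability, for the conditional law of $H_n$ given $G_n$.*

The hypothesis on the block sizes covers almost all samples that have a decomposition:

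**Corollary 2.** *Let $W$ satisfy Conditions A and B′, and condition $G_n\sim W$ only on having a Hamiltonian decomposition. Then $\omega_n$ a.a.s. lies in a chamber, and*
$$\mathbb P(\omega_n\in\Omega_s)\to\frac{\mathbb P(\omega^*\in\Omega_s)}{\mathbb P(\omega^*\in\Omega)}>0,\qquad \omega^*\sim\mathcal N\big(0,\operatorname{Diag}(x^*)-x^*x^{*\top}\big),$$
*for every vertex $s$. Item 2 holds with $\gamma$ evaluated at the chamber containing $\omega_n$.*

If $x^*$ is in the relative interior of $\mathcal X(S)$, as in [2], then $\mathcal P=\{\frac12\mathbf 1\}$. All exponents equal $1$, $\gamma=1$, and the limit in item 3 is $\mathrm{PD}(1)$. The following examples lie on the boundary. In each, $W$ takes only the values $0$ and $1$, and $x^*=\frac1q\mathbf 1$. A leaf of $S$ then uses up all the mass of its neighbor, which determines $F^*$.

**Example 1 (The exponent $1/4$).** Let $F=\{(1,1),(1,2),(2,3),(3,3),(2,4),(3,5)\}$. Then $F^*=\{(1,1),(2,4),(3,5)\}$. The only vertex is $s=(\frac12,0,\frac14,1,\frac34)$, with chamber $\{\omega_2>\omega_4,\ \omega_3>\omega_5\}$. A typical decomposition has about $\frac94\log n$ cycles, and
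$$n_{23}\sim(\omega_2-\omega_4)\sqrt{5(\omega_3-\omega_5)}\;n^{1/4}.$$

**Example 2 (Splitting).** Take two paths on five nodes, put a self-loop on the first node of each, and join their fourth nodes. The only vertex equals $(\frac12,0,1,-\frac12,\frac32)$ on each path. The joining edge has exponent $-1$, and $\gamma=4$, $\tau=2$. The two halves of $G_n$ are joined by order $n^2$ edges, yet a typical decomposition uses none of them. Hamilton cycles exist, and their proportion is of order $n^{-6}$.

**Example 3 (Random $\gamma$).** Take the path $1,2,3,4$ with self-loops at $1$ and $4$, and attach a leaf to each of $2,3,4$. There are two vertices, with $(s_2,s_3,s_4)$ equal to $(0,\frac14,\frac14)$ and $(0,\frac12,0)$. Given that a decomposition exists, $K(H_n)/\log n$ converges in distribution to a variable taking both values $11/4$ and $5/2$.

**Remark 1 (Earlier work).** The limiting probability of existence, $\mathbb P(\omega^*\in\Omega)$, is due to Gao and Chen [3]. The closest results on typical structure that we know concern permutations with deterministic, strictly positive weights. For block-constant weights on equal blocks, Ottolini and Starr [8] obtain the asymptotics of the permanent and Gaussian fluctuations of $N$ around a scaled matrix. For positive continuous densities, Mukherjee [9] obtains Poisson limits for short cycles. In those settings all block counts have order $n$, and the boundary phenomena above do not arise.

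Our proofs borrow several ideas. Lemma 1 is akin to the analysis of exponential penalties by Cominetti and San Martín [10]. Viewing a table as independent variables conditioned on their margins is standard; see Barvinok and Hartigan [11]. Lemma 4 follows the approach of Janson [12] to counting spanning subgraphs of Erdős–Rényi graphs.

**Outline of proof:** Let $\mu$ be the law on all permutations of $V$, fixed points allowed, given by
$$\mu(H)\propto\prod_{i,j}p_{ij}^{\,n_{ij}(H)}.$$

*Step 1:* We scale $[p_{ij}]$ to have row and column sums $n_i$, and show that the $i$th scaling factor has order $n^{s_i}$. This gives item 1 under $\mu$.

*Step 2:* We remove the blocks one at a time. Each removal reveals a uniform permutation, which gives items 2 and 3 under $\mu$. Item 4 under $\mu$ follows by counting Eulerian circuits.

*Step 3:* We transfer the results to $G_n$ by correcting for cycles of length at most two and then computing a second moment.

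**Notation:** Positive constants $c,C$ may depend on $W$ and $\omega$, and may change from line to line. We write $\asymp$ for equality up to such constants, and $O_P,o_P$ for bounds in probability. A quantity is *negligible* if it is $O(n^{-k})$ for every $k$. We write $(n)_k$ for the falling factorial and $\mu[f]$ for expectation under $\mu$.

## 2 Analysis and Proof of the Main Theorem

The hypotheses of the Main Theorem are in force throughout this section, and the blocks $V_i$ are fixed. Since $s$ is a vertex of $\mathcal P$, the vectors $z_f$ with $f\in S_{1/2}$ span $\mathbb R^q$.

### 2.1 On the scaled matrix

**Lemma 1.** *The point $y^*$ exists and is unique. For large $n$, there are $y^{(n)}\to y^*$ such that the symmetric matrix*
$$\lambda_{ij}:=p_{ij}\,n^{s_i+s_j}e^{y^{(n)}_i+y^{(n)}_j}$$
*has row sums $n_1,\dots,n_q$. In particular, $\lambda_{ij}=(\ell_{ij}+o(1))n^{\kappa_{ij}}$ on $F$.*

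*Proof.* Any combination $\sum t_fz_f$ is the vector of row sums of a symmetric matrix, with entries $t_f/2$ off the diagonal and $t_f$ on it. Hence $x^*=\alpha\mathbf 1$ for a symmetric $\alpha\ge0$ whose support is exactly $F^*$. Likewise $\omega=\beta\mathbf 1$ for a symmetric $\beta$ supported on $S_{1/2}$ and positive where $\kappa_{ij}=\frac12$. By the spanning property, $\omega_n=\beta^{(n)}\mathbf 1$ for symmetric matrices $\beta^{(n)}\to\beta$ supported on $S_{1/2}$.

Writing $y_{ij}:=y_i+y_j$, we have
$$\Psi_1(y)=\tfrac12\sum_{\kappa_{ij}=1}\big(p_{ij}e^{y_{ij}}-\alpha_{ij}y_{ij}\big).$$
Each summand is strictly convex in $y_{ij}$ and tends to $+\infty$ as $y_{ij}\to\pm\infty$. So the minimizers of $\Psi_1$ form a nonempty affine space $Y$, on which $y_{ij}$ is constant for each $(i,j)\in F^*$. By the spanning property, every nonzero direction in $Y$ changes some $y_{ij}$ with $\kappa_{ij}=\frac12$. Thus $\Psi_2$ is strictly convex on $Y$.

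Set $\bar\Psi_1:=\Psi_1-\min\Psi_1$ and
$$\Phi_n(y):=\sqrt n\,\bar\Psi_1(y)+\Psi_2(y)+y^\top(\omega-\omega_n)+\tfrac12\sum_{\kappa_{ij}<1/2}p_{ij}n^{\kappa_{ij}-1/2}e^{y_{ij}}.$$
Since $n_i=nx_i^*+\sqrt n\,\omega_{n,i}$, the equation $\nabla\Phi_n=0$ is exactly the row sum condition.

Fix $B\ge1$ such that $B\alpha+\beta$ is positive on $S_{1/2}$. For $n\ge B^2$,
$$\Phi_n(y)\ge\tfrac12\sum_{\kappa_{ij}\ge1/2}\Big(p_{ij}e^{y_{ij}}-\big(B\alpha_{ij}+\beta^{(n)}_{ij}\big)y_{ij}\Big)-B\min\Psi_1 .$$
The right side tends to infinity with $\|y\|$, uniformly in large $n$. On the other hand, $\Phi_n\to\Psi_2$ pointwise on $Y$. Hence $\Phi_n$ has minimizers $y^{(n)}$, and they are bounded.

Since $\Phi_n-\sqrt n\,\bar\Psi_1\to\Psi_2$ locally uniformly, every limit point of $y^{(n)}$ lies in $Y$ and minimizes $\Psi_2$ there. Strict convexity makes this point unique. ∎

We write $a_{ij}:=\lim\lambda_{ij}/n$. It equals $\ell_{ij}$ on $F^*$ and zero elsewhere.

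### 2.2 The $A$-matrix under $\mu$

The number of permutations with a prescribed matrix $N$ is $\prod_i(n_i!)^2/\prod_{i,j}n_{ij}!$. So, under $\mu$, the matrix $N$ is distributed as independent $\mathrm{Poisson}(\lambda_{ij})$ variables conditioned on having row and column sums $n_i$. Given $N$, the permutation is uniform.

Call $N$ *regular* if $|n_{ij}-\lambda_{ij}|\le(1+\sqrt{\lambda_{ij}})\log^2n$ for all $i,j$. For an array $m$ on the light pairs, put $w_n(m):=\prod\lambda_{ij}^{m_{ij}}/m_{ij}!$.

**Proposition 3.** *Under $\mu$, the matrix $N$ is regular except with negligible probability. Uniformly over balanced arrays $m$ with entries at most $\log^3n$,*
$$\mu(\text{the light part of }N\text{ is }m)=(1+o(1))\,\frac{w_n(m)}{\sum_{m'\text{ balanced}}w_n(m')}.\tag{1}$$
*Consequently, item 1 holds under $\mu$.*

*Proof.* We start with a lattice fact. Let $u,u'\in\mathbb Z^q$ have equal sums over each cluster. Then some integer matrix supported on the heavy pairs has row sums $u$, column sums $u'$, and entries of absolute value at most $\|u\|_1+\|u'\|_1$.

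To see this, note that each cluster is connected and has an odd cycle. So the bipartite graph on its rows and columns, with the heavy pairs as edges, is connected. Solve the equations on a spanning tree of this graph, starting from the leaves.

Now let $X$ be an array of independent $\mathrm{Poisson}(\lambda_{ij})$ variables on the heavy pairs. Let $Q(m)$ be the probability that $X+m$ has row and column sums $n_i$. The left side of (1) is proportional to $w_n(m)Q(m)$, and $Q(m)=0$ unless $m$ is balanced.

The light entries of $\lambda$ are bounded. Round its heavy entries and correct the margins using the lattice fact. The result is an integer array on the heavy pairs, within $O(1)$ of $\lambda$, with margins $n_i$. Stirling's formula then gives $Q(0)\ge n^{-C}$, so the conditioning event has probability at least $n^{-C}$. Before conditioning, regularity fails with probability at most $2q^2e^{-(\log^2n)/4}$, by Bernstein's inequality. This proves the first claim.

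Let $m$ be balanced with entries at most $\log^3n$. The lattice fact gives an integer array $d=O(\log^3n)$ on the heavy pairs with the same margins as $m$. A value $X_0$ of $X$ meets the margin condition for $Q(m)$ exactly when $X_0+d$ meets that for $Q(0)$. Heavy entries of $\lambda$ are at least $cn^{1/4}$. So, if $X_0$ is entrywise within $2(1+\sqrt{\lambda_{ij}})\log^2n$ of $\lambda$, then
$$\frac{\mathbb P(X=X_0+d)}{\mathbb P(X=X_0)}=\exp\big(O(n^{-1/8}\log^5n)\big).$$
The other values contribute negligibly to both $Q(m)$ and $Q(0)$. Hence $Q(m)=(1+o(1))Q(0)$.

Arrays with an entry above $\log^3n$ have negligible total weight $w_n$, and they satisfy $Q(m)\le1\le n^CQ(0)$. This proves (1). Item 1 follows from regularity, (1) and Lemma 1. ∎

### 2.3 The cycles under $\mu$

**Removing a block:** Let $\mathcal F_i$ be generated by the sets $H(V_1),\dots,H(V_q)$ and by the restriction of $H$ to $V_1\cup\dots\cup V_{i-1}$. Given $\mathcal F_i$, the bijections $H:V_j\to H(V_j)$ with $j\ge i$ are independent and uniform.

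An *$i$-segment* is a walk $v_0,\dots,v_k$ along $H$, of length $k\ge1$, whose two ends lie in $V_i\cup\dots\cup V_q$ and whose other nodes do not. We record $v_1,\dots,v_k$ and the block of $v_0$, but not $v_0$ itself. The $i$-segments are then determined by $\mathcal F_i$.

An $i$-segment is *returning* if it goes from $V_i$ to $V_i$, *entering* if it goes from a later block to $V_i$, and *leaving* if it goes from $V_i$ to a later block. The numbers of entering and leaving segments agree. Call this number $r_i$.

The restriction of $H$ to $V_i$ attaches the $n_i$ segments ending in $V_i$ to the $n_i$ segments starting there. Pair the entering segments with the leaving ones by a fixed rule, and regard each pair as one *marked* element. The attachment becomes a uniform permutation of $n_i$ elements, of which $r_i$ are marked and the others are the returning segments.

The unmarked cycles of this permutation correspond to the cycles of $H$ that meet $V_i$ and no later block. Let $K_i$ be their number, so that $K=\sum_iK_i$. Each entering segment is followed by a *run* of returning segments and then by a leaving segment. Together these form an $(i+1)$-segment.

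Generate the uniform permutation by the Chinese restaurant process [7], inserting the marked elements first. The $k$th element starts a new cycle with probability $1/k$, and is otherwise placed after a uniformly chosen earlier element. Given $\mathcal F_i$, this yields:

- **(a)** Entering segments are joined to leaving segments by a uniform bijection.
- **(b)** $K_i$ is a sum of independent $\mathrm{Bernoulli}(1/k)$ variables, $r_i<k\le n_i$.
- **(c)** A given returning segment lies on an unmarked cycle with probability $1/(r_i+1)$. If $r_i\ge1$, two given distinct $i$-segments fall in the same $(i+1)$-segment with probability at most $2/r_i$.
- **(d)** If $r_i=k$ is fixed and $n_i\to\infty$, the proportions of elements in the $k$ runs and in the union of the unmarked cycles converge to the $k+1$ spacings of $k$ independent uniform points in $[0,1]$. This is Pólya's urn. The unmarked cycles divide their share according to an independent $\mathrm{PD}(1)$ variable. All of this is independent of the bijection in (a).

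Let $\theta_i$ be the largest $\theta\in\{\frac14,\frac12,1\}$ such that $i$ is connected in $S_\theta$ to some $j>i$. If there is none, let $\theta_i:=0$. For $0<\theta\le1$, we have $\theta_i<\theta$ exactly when $i$ is the largest index in its component of $S_\theta$. Therefore
$$\sum_i(1-\theta_i)=\int_0^1c_\theta\,d\theta=\gamma.\tag{2}$$

**Lemma 2.** *Under $\mu$, $\log(1+r_i)=\theta_i\log n+O_P(1)$.*

*Proof.* Consider the component of $i$ in the graph of edges with exponent greater than $\theta_i$. It contains no $j>i$, so every leaving segment uses an edge of $H$ that exits it. By Proposition 3, there are $O_P(n^{\theta_i})$ such edges. This proves the upper bound and settles the case $\theta_i=0$.

For $J\subseteq\{k,\dots,q\}$, let $\delta_k(J)$ count the $k$-segments from $J$ to its complement in $\{k,\dots,q\}$. Equally many segments start and end in each block, so $\delta_k$ is invariant under complementation. We claim that a.a.s., for all $k$ and all $J\subseteq\{k+1,\dots,q\}$,
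$$\delta_{k+1}(J)\ge\tfrac14\min\{\delta_k(J),\,\delta_k(J\cup\{k\})\}-\log n.\tag{3}$$

Both sides are unchanged when $J$ is replaced by $J':=\{k+1,\dots,q\}\setminus J$. We may thus assume that at least half of the segments leaving $V_k$ end in $J'$. Suppose that $h$ entering segments start in $J$. By (a), the number of them continued into $J'$ is hypergeometric, with mean at least $h/2$ and variance at most its mean. By Chebyshev's inequality, this number is at least $h/4-\log n$ with probability $1-O(1/\log n)$. The other $\delta_k(J)-h$ segments counted by $\delta_k(J)$ already go from $J$ to $J'$. This proves (3).

Iterating (3), we obtain a.a.s.
$$r_i=\delta_i(\{i\})\ge4^{-q}\min_{i\in J\subseteq\{1,\dots,i\}}\delta_1(J)-q\log n.$$
If $\theta_i>0$, then some edge of $S_{\theta_i}$ exits each such $J$. Regularity gives $\delta_1(J)\ge cn^{\theta_i}$. ∎

**The limit law of $L$:** Call an edge of $H$ *crossing* if it joins blocks in different clusters. The limit in item 3 is constructed as follows.

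1. Draw the numbers of crossing edges from the limit law in item 1. Let $k_\Gamma$ be the number entering the cluster $\Gamma$.
2. Independently for each $\Gamma$, cut an interval of length $x^*_\Gamma:=\sum_{i\in\Gamma}x_i^*$ at $k_\Gamma$ independent uniform points. Assign the first $k_\Gamma$ pieces to the entering edges, and split the last piece according to $\mathrm{PD}(1)$.
3. In each cluster, match the entering edges to the leaving edges by an independent uniform bijection. The crossing edges now form closed trails. Merge the pieces along each trail.
4. List all the resulting lengths in decreasing order.

**Proposition 4.** *Items 2 and 3 hold under $\mu$, and $\mu(K=1)\asymp n^{-\gamma-\tau}$.*

*Proof. Part 1: The number of cycles.* By (b) and Lemma 2, the conditional mean and variance of $K_i$ given $\mathcal F_i$ both equal $(1-\theta_i)\log n+O_P(1)$. Since $K_i$ is conditionally a sum of independent indicators, the conditional characteristic function of
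$$\big(K_i-(1-\theta_i)\log n\big)/\sqrt{\log n}$$
converges in probability to $e^{-(1-\theta_i)t^2/2}$. The variables $K_1,\dots,K_{i-1}$ are $\mathcal F_i$-measurable. Conditioning successively on $\mathcal F_q,\dots,\mathcal F_1$ and using (2) gives item 2.

*Part 2: The long cycles.* Number the blocks so that the last $c_{1/4}$ indices, called *roots*, lie one in each cluster. For every other index $i$, Lemma 2 gives $r_i\to\infty$ in probability.

Let $R_i$ be the sum of the squared lengths of the $i$-segments, so that $R_1=n$. For a non-root $i$, fact (c) gives
$$\mu[R_{i+1}\mid\mathcal F_i]\le R_i+2n^2/r_i.$$
It also shows that the cycles closed at step $i$ have conditional expected total length at most $n/(r_i+1)$. So, after all non-roots are removed, the squared segment lengths sum to $o_P(n^2)$ and the closed cycles cover $o_P(n)$ nodes.

Moreover, a.a.s. at each of these steps, no segment contains two crossing edges and no closed cycle contains any. This follows by induction. A returning segment cannot contain exactly one crossing edge, so it contains none. There are only $O_P(1)$ crossing edges, so by (c) a.a.s. no two of them are merged into one segment.

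Consequently, the root of $\Gamma$ is left with one entering segment for each crossing edge into $\Gamma$, and one leaving segment for each crossing edge out of $\Gamma$. These have length $o_P(n)$. Its returning segments have total length $x^*_\Gamma n+o_P(n)$.

The bijections at the roots are independent, and we apply (d) to all of them at once. Given the sizes of the runs and unmarked cycles, each of them is a uniform subset of the returning segments at its root. Its total length has mean proportional to its size, and variance at most the sum of the squared segment lengths, which is $o_P(n^2)$. Hence any finite number of the pieces converge jointly to those of the stated law. That law has total mass one, so $L$ converges to it in distribution in $\ell^1$.

With one cluster, the law is $\mathrm{PD}(1)$. Suppose there are several. The quantity $\mu[\sum_kL_k^2]$ is the probability that two independent uniform nodes $v,w$ lie on the same cycle. For $\mathrm{PD}(1)$ the corresponding value is $1/2$.

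Condition on $N$, on $v$, on the block $V_j$ of $w$, and on $H$ outside $V_j$. This determines the first node of $V_j$ on the orbit of $v$, if there is one. The first-return permutation of $V_j$ is still uniform. So the conditional probability of sharing a cycle is at most $1/2+O(1/n)$. It is zero if there are no crossing edges and $v,w$ are in different clusters. By (1), this event has positive limiting probability. Thus the limit law has $\mathbb E\sum_kL_k^2<1/2$, and it is not $\mathrm{PD}(1)$.

*Part 3: A single cycle.* Given $\mathcal F_1$, form the digraph on $\{1,\dots,q\}$ with one arc from $i$ to $j$ for each node of $H(V_i)\cap V_j$. The $\prod_in_i!$ possible permutations are the ways of matching incoming to outgoing arcs at every $i$. Those with $K=1$ are the Eulerian circuits.

By the BEST theorem [13], there are $\operatorname{arb}(N)\prod_i(n_i-1)!$ Eulerian circuits. Here $\operatorname{arb}(N)$ is the sum of $\prod_{(i,j)\in T}n_{ij}$ over the spanning trees $T$ on $\{1,\dots,q\}$, directed toward node $1$. Hence
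$$\mu(K=1\mid N)=\operatorname{arb}(N)\Big/\prod_in_i.\tag{4}$$

A spanning tree of $S$ has at most $q-c_\theta$ edges in $S_\theta$, so its positive exponents sum to at most $q-\gamma$. A spanning forest of $S_{1/4}$ chosen greedily by exponent attains this sum.

Let $N$ be regular, with light part $m$. If the crossing edges do not connect the clusters, then $\operatorname{arb}(N)=0$. If they do, then by balance they form a closed walk through all clusters, and
$$cn^{q-\gamma}\le\operatorname{arb}(N)\le C(1+\|m\|_1)^qn^{q-\gamma}.\tag{5}$$
For the lower bound, take a directed spanning tree of crossing edges on the clusters and complete it by the greedy forest, whose edges are heavy in both directions.

Every such $m$ satisfies $\sum\kappa_{ij}m_{ij}\le-\tau$, so $w_n(m)\le n^{-\tau}\prod C^{m_{ij}}/m_{ij}!$. An optimal closed walk gives a fixed balanced $m$ with $w_n(m)\ge cn^{-\tau}$. The denominator in (1) lies between $1$ and $C$, and irregular matrices are negligible. Summing (4) over $m$, using (1) and (5), gives $\mu(K=1)\asymp n^{-\gamma-\tau}$. ∎

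### 2.4 Proof of the Main Theorem

For a pair $e=\{v,w\}$ of distinct nodes with $v\in V_i$ and $w\in V_j$, write $p_e:=p_{ij}$. We consider only pairs with $p_e>0$. For a permutation $H$ without fixed points, let $E(H)$ be the set of pairs $\{v,H(v)\}$. It is a Hamiltonian decomposition of $G_n$ with probability $\prod_{e\in E(H)}p_e$.

Let $\nu$ be the law proportional to this probability. A 2-cycle needs only one edge of $G_n$, so
$$\nu=\frac{g\,\mu}{\mu[g]},\qquad g(H):=\mathbf 1\{H\text{ has no fixed point}\}\prod_{\text{2-cycles }e\text{ of }H}\frac1{p_e}.$$

Let $D$ be a set of directed edges, loops allowed, that is contained in some permutation. Suppose that $d_{ij}$ of them go from $V_i$ to $V_j$, and let $d_{i\cdot},d_{\cdot i}$ be the margins of $[d_{ij}]$. Counting the extensions of $D$ and using $(n)_k\ge(n/e)^k$ gives
$$\mu(D\subseteq H\mid N)=\frac{\prod_{i,j}(n_{ij})_{d_{ij}}}{\prod_i(n_i)_{d_{i\cdot}}(n_i)_{d_{\cdot i}}}\le\Big(\frac Cn\Big)^{|D|}\prod_{i,j}\Big(\frac{n_{ij}}n\Big)^{d_{ij}}.\tag{6}$$

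**Lemma 3.** *We have $\mu[g]\asymp1$. Items 1–3 hold under $\nu$, and $\nu(K=1)\asymp n^{-\gamma-\tau}$.*

*Proof.* Expand
$$g=\sum_T\varepsilon_T\mathbf 1\{T\subseteq H\},$$
where $T$ ranges over collections of disjoint cycles of length one or two. The coefficient $\varepsilon_T$ is a product with a factor $-1$ for each fixed point and $1/p_e-1$ for each 2-cycle. By (6),
$$\sum_{T\text{ with }k\text{ cycles}}|\varepsilon_T|\,\mu(T\subseteq H)\le C^k/k!.\tag{7}$$
Thus $\mu[g]\le C$.

By the identity in (6), the factorial moments of the number of fixed points converge to those of a Poisson variable of mean $\sum_ia_{ii}/x_i^*$. Hence $\mu[g]\ge\mu(\text{no fixed point})\ge c$. Since $g=1$ on $\{K=1\}$ for $n\ge3$, the estimate for $\nu(K=1)$ follows from Proposition 4.

Let $f$ be a bounded Lipschitz function of the normalized statistic in one of items 1–3, and let $f_\infty:=\lim\mu[f]$. Then
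$$\mu[(f-f_\infty)g]=\sum_T\varepsilon_T\,\mu(T\subseteq H)\,\mu[f-f_\infty\mid T\subseteq H].$$
Fix the number $k$ of cycles of $T$. By (6) and Proposition 3, the collections $T$ that use a light pair contribute $o(1)$ in total.

For any other $T$, condition on $T\subseteq H$. The rest of $H$ has the law $\mu$ on the remaining $n-O(1)$ nodes, whose block sizes satisfy our hypothesis with the same $\omega$. Restoring $T$ leaves the light entries unchanged, and changes the heavy entries, $K$ and $nL$ by $O(1)$. So the conditional expectation tends to zero. The convergence is uniform, because there are finitely many such $T$ up to relabeling within blocks.

By (7) and dominated convergence, $\nu[f]\to f_\infty$. ∎

Let $\xi_e$ be the indicator that $e$ is an edge of $G_n$, and let $\chi_e:=\xi_e/p_e-1$. For $e$ between $V_i$ and $V_j$, set $\pi_e:=2a_{ij}/(nx_i^*x_j^*)$. Define
$$\Lambda:=\prod_e(1+\pi_e\chi_e).$$
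Call a law or a function *symmetric* if it is invariant under relabeling nodes within blocks.

**Lemma 4.** *Let $\eta=\eta_n$ be symmetric laws on permutations that have no fixed points and use only pairs with $p_e>0$. Suppose that*

- *(i) $\eta(E\subseteq E(H))\le(C/n)^{|E|}$ for every set $E$ of pairs;*
- *(ii) $N/n\to[a_{ij}]$ and $K/n\to0$ in probability under $\eta$.*

*Then, for any symmetric functions $f=f_n$ with $|f|\le1$,*
$$Z(\eta,f):=\sum_H\eta(H)f(H)\prod_{e\in E(H)}\frac{\xi_e}{p_e}=\big(\eta[f]+o_P(1)\big)\Lambda.$$

The proof is in Appendix B.

*Proof of the Main Theorem.* We apply Lemma 4 to $\nu$ and to $\nu':=\nu(\,\cdot\mid K=1)=\mu(\,\cdot\mid K=1)$. Both are symmetric.

Hypothesis (ii) holds for $\nu$ by Lemma 3. It holds for $\nu'$ because irregular matrices are negligible under $\mu$, while $\mu(K=1)\ge n^{-C}$.

To check (i) for $\nu$, let $b:=\max_e1/p_e$. Bound $g$ by $\sum_Tb^{|T|}\mathbf 1\{T\subseteq H\}$, where $T$ now ranges over sets of 2-cycles, viewed as sets of pairs. Summing (6) over the orientations of $E\setminus T$ gives
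$$\nu(E\subseteq E(H))\le C\,2^{|E|}\sum_Tb^{|T|}\Big(\frac Cn\Big)^{2|T|+|E\setminus T|}\le C\Big(\frac{2C}n\Big)^{|E|}\Big(1+\frac{bC}n\Big)^{|E|}\Big(1+\frac{bC^2}{n^2}\Big)^{n^2}.$$
This is (i), after enlarging $C$.

For $\nu'$, let $D$ consist of $k<n$ directed edges of some Hamilton cycle. They form $j\le k$ disjoint paths on $k+j$ nodes. There are at least $(n/C)^{k+j}$ block-preserving injections of these nodes into $V$. For a fixed $H$, at most $n^j$ of them map $D$ into $H$, since such an injection is determined by the images of the starting nodes. By symmetry, $\nu'(D\subseteq H)\le(C^2/n)^k$. If $k=n$, delete one edge and enlarge $C$. Summing over orientations gives (i).

Now $Z(\nu,f)$ is a deterministic positive multiple of the sum of $f$ over the Hamiltonian decompositions of $G_n$, and the multiple does not depend on $f$. For large $n$ we have $\Lambda>0$. By Lemma 4, $Z(\nu,1)>0$ a.a.s., so a decomposition exists, and
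$$\mathbb E[f(H_n)\mid G_n]=\frac{Z(\nu,f)}{Z(\nu,1)}=\nu[f]+o_P(1).$$
Together with Lemma 3, this proves items 1–3, including their conditional form.

Finally, the proportion of decompositions with a single cycle equals
$$\nu(K=1)\,\frac{Z(\nu',1)}{Z(\nu,1)}=(1+o_P(1))\,\nu(K=1),$$
which proves item 4. ∎

*Proof of Corollary 2.* Without conditioning, $\omega_n$ converges in distribution to $\omega^*$, which is a nondegenerate Gaussian vector on $\mathbf 1^\perp$. By Skorokhod's representation theorem, we may assume that the convergence is almost sure.

Each chamber is a nonempty open polyhedral cone that is invariant under adding multiples of $x^*\notin\mathbf 1^\perp$. So $\omega^*$ lies in it with positive probability, and on its boundary with probability zero. By Proposition 1, almost surely $\omega^*$ lies either in a chamber or outside the closed cone $\Omega$.

In the first case the Main Theorem applies. In the second, there is no decomposition for large $n$. Indeed, a decomposition $H$ gives
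$$x(G_n)=\tfrac1n\sum_{i,j}n_{ij}(H)\,z_{(i,j)}\in\mathcal X(S),$$
and hence $\omega_n\in\Omega$. The claims follow by dominated convergence. ∎

## 3 Conclusions

Under Conditions A and B′, the orders of magnitude in a typical Hamiltonian decomposition are determined by one vertex of the exponent polyhedron, and the fluctuations of the block sizes select that vertex. The exponents, $\gamma$ and $\tau$ do not depend on the values of $W$ on its support, although the constants $\ell_{ij}$ can. The quarter-integers come from solving $s_i+s_j\in\{1,\frac12\}$ around odd cycles, which uses the symmetry of $W$. We have not treated the directed step-graphons of [5], or graphons that are not step functions.

## Appendix A: Proof of Proposition 1

The vectors $z_f$ of a spanning subgraph of $S$ span $\mathbb R^q$ exactly when each of its components has an odd cycle. Indeed, a vector is orthogonal to all of them exactly when its entries at the two ends of every edge are opposite.

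*Proof of item 1:* Faces of polytopes are exposed, and $\mathbf 1^\top z_f=1$ for all $f$. So some vector $h$ satisfies $h^\top z_f=0$ on $F^*$ and $h^\top z_f<0$ on $F\setminus F^*$. Then $\frac12\mathbf 1+Bh\in\mathcal P$ for large $B$. By Condition A, $\mathcal P$ contains no line, so it has a vertex.

By linear programming duality, $s'\mapsto\omega^\top s'$ is bounded above on $\mathcal P$ exactly when $\omega\in\Omega$. Its maximum is then attained at a vertex. The normal cone at a vertex $s$ is full-dimensional and is generated by the constraints active at $s$, with both signs allowed for the equalities. Its interior is therefore $\Omega_s$. A vector in this interior has $s$ as its only maximizer, so the chambers are disjoint.

*Proof of item 2:* The constraints active at $s$ correspond to the edges of $S_{1/2}$ and have rank $q$. So each component of $S_{1/2}$ has an odd cycle. For a node $i$ on such a cycle, $2s_i$ is an alternating sum of numbers in $\{1,\frac12\}$. Hence $s_i\in\frac14\mathbb Z$, and this propagates along the edges of the component. The exponent $\frac34$ is excluded by the definition of $\mathcal P$.

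*Proof of item 3:* We have $4\gamma=2c_1+c_{1/2}+c_{1/4}$, with $c_1\ge c_{1/2}\ge c_{1/4}\ge1$. Thus $4\gamma$ is an integer that is at least $4$ and different from $5$. The value $7$ would require $(c_1,c_{1/2},c_{1/4})=(2,2,1)$.

In that case, $S_1$ and $S_{1/2}$ have the same components. On each of them, $s$ takes only the values $\frac12\pm t$ for some $t\ge0$. An odd cycle of $S_{1/2}$ in the component has an edge whose ends carry the same value. Its exponent is $1$ or $\frac12$, so $t\in\{0,\frac14\}$. Hence $s_i\ge\frac14$ for all $i$, and $S_{1/2}=S$ is connected. This contradicts $c_{1/2}=2$.

To realize the other values, take $x^*$ uniform. Attach $k\ge0$ paths of length two to a single node with a self-loop. Then $F^*$ consists of the self-loop and the leaf edges. The only vertex has $s_i=0$ at the middle node of each path, and $\gamma=1+k/2$. Attaching the $k$ paths instead to node $1$ of Example 1 gives $\gamma=9/4+k/2$. ∎

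## Appendix B: Proof of Lemma 4

For a set $E$ of pairs, put
$$\chi_E:=\prod_{e\in E}\chi_e,\qquad\pi_E:=\prod_{e\in E}\pi_e,\qquad\hat f(E):=\eta\big[f\,\mathbf 1\{E\subseteq E(H)\}\big].$$
Then $Z(\eta,f)=\sum_E\hat f(E)\chi_E$ and $\Lambda=\sum_E\pi_E\chi_E$. The $\chi_e$ are independent and centered, with bounded variance. By orthogonality,
$$\mathbb E\big(Z(\eta,f)-\eta[f]\Lambda\big)^2\le\sum_{k\ge1}C^k\sum_{|E|=k}\big(\hat f(E)-\eta[f]\pi_E\big)^2.\tag{8}$$

By (i), each square is at most $(C/n)^{2k}$. There are at most $n^{2k}/k!$ sets of size $k$, so the $k$th term is at most $C^k/k!$. It thus suffices to show that each fixed term tends to zero. Only $O(n^{2k-1})$ sets of size $k$ are not matchings, and they contribute $o(1)$.

Let $E$ be a matching whose $r$th pair joins $V_{i_r}$ to $V_{j_r}$. Consider the tuples $(v_1,w_1,\dots,v_k,w_k)$ of distinct nodes with $v_r\in V_{i_r}$ and $w_r\in V_{j_r}$. Their number is
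$$M=(1+o(1))\,n^{2k}\prod_rx^*_{i_r}x^*_{j_r}.$$
Let $M(H)$ count those with every $\{v_r,w_r\}\in E(H)$. By symmetry, $\hat f(E)=\eta[f\,M(H)]/M$.

The number of ordered pairs $(v,w)\in V_i\times V_j$ with $\{v,w\}\in E(H)$ is $n_{ij}+n_{ji}-O(K)$, the correction coming from 2-cycles. Requiring distinct nodes removes only $O(n^{k-1})$ tuples. By (ii), the bounded variable $M(H)/n^k$ therefore converges in probability to $\prod_r2a_{i_rj_r}$. Hence
$$\hat f(E)=\eta[f]\,\pi_E+o(n^{-k}),$$
uniformly over matchings of size $k$. So the right side of (8) tends to zero.

It remains to divide by $\Lambda$. Since $|\pi_e\chi_e|\le C/n$, for large $n$ we have
$$\log\Lambda\ge\sum_e\pi_e\chi_e-\sum_e(\pi_e\chi_e)^2.$$
The first sum is centered with bounded variance, and the second is bounded. Thus $1/\Lambda=O_P(1)$, and the lemma follows. ∎
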